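# An Inverse Square-Logarithmic Law for Asynchronous Event-triggered Consensus of Dissipative Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the digital platforms of a multi-agent system must be as the network grows. The agents are stable single-input single-output linear systems with unit static gain and a strict dissipativity property. They average their neighbors' outputs over a fixed strongly connected digraph. Sampling is asynchronous, transmissions are event-triggered, and every link has its own unknown time-varying delay. We prove consensus and a finite $\mathcal L_2$-gain whenever sampling intervals, delays and thresholds are at most $c/\ln^2(2+D)$, where $D$ is a weighted diameter of the graph. This order cannot be improved. For identical agents whose transfer function violates the ridge inequality $|T(\sigma+\mathrm i\omega)|\le T(\sigma)$, the margin of the directed ring with $N$ agents is $\Theta(1/\ln^2N)$. If the inequality is strict, $T$ has only one rightmost pole, and the trigger forgets faster than this pole decays, then one positive margin serves all strongly connected graphs.

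## 1. Introduction

Distributed controllers are meant for large networks, and they run on digital platforms that share no clock. A common design route is emulation: one first designs for ideal communication, and then samples fast enough to retain the result. Scheres et al. (2022) carried this out for general dissipativity properties of nonlinear multi-agent systems, with asynchronous periodic event-triggering and unknown delays. Other sufficient conditions are given by Xiao et al. (2017) and Yu and Chen (2023).

These bounds depend on gains or spectra of the whole interconnection. On directed rings of the agents considered below, the conditions of Scheres et al. (2022) certify only sampling periods and delays of order $1/N$, see Section 5. It is natural to ask whether large networks really need such fast platforms, or whether some fixed sampling period works for every size.

Size-independent results exist in two situations. First-order averaging tolerates arbitrary bounded communication delays (Proskurnikov and Calafiore, 2023), because it obeys a maximum principle. Higher-order linear agents of gain at most one tolerate *constant* delays on large classes of graphs (Lee and Spong, 2006; Münz et al., 2012), by frequency-domain arguments. Neither argument covers higher-order agents with time-varying sampling and delays. Known obstructions concern other objectives, such as string stability with relative measurements (Farnam and Sarlette, 2018) or agreement on periodic trajectories (Barkai and Morărescu, 2026).

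We answer the question for stable single-input single-output linear agents with unit static gain that are dissipative with supply rate $u^2-y^2-\mu\dot y^2$, $\mu>0$. The graph is fixed and strongly connected.

1. Sampling intervals, delays and triggering thresholds of order $1/\ln^2(2+D)$ always suffice, also for heterogeneous agents. For equal neighbor weights, this is at least of order $1/\ln^2N$.
2. For identical agents that violate a ridge inequality, $1/\ln^2N$ is the exact order on directed rings. Thus no positive sampling bound works for all sizes, although all constant delays are harmless.
3. For identical agents that satisfy the ridge inequality strictly and have only one rightmost pole, a size-independent bound exists, provided the trigger forgets fast enough.

To our knowledge, neither a sufficient bound of logarithmic order nor the instability in item 2 was known.

## 2. Preliminaries

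### 2.1 Notation

The $\mathcal L_2$-norm is $\|\cdot\|$, and $*$ denotes convolution. The positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Impulse responses vanish for negative times. For $\kappa>0$, $\mathcal W_\kappa$ is the set of measurable functions $\rho:\mathbb R\to(0,\infty)$ with
$$\rho(t)\le e^{\kappa(1+|t-s|)}\rho(s)\quad\text{for all }s,t.$$

### 2.2 Graph theory

A graph on $\{1,\dots,N\}$ is described by a row-stochastic matrix $P=(p_{ij})$, with an edge from $j$ to $i$ when $p_{ij}>0$. Self-loops are allowed. We assume strong connectivity and write $\pi$ for the probability vector with $\pi^\top P=\pi^\top$.

Give each edge the length $1+\ln(1/p_{ij})$, and let $D$ be the resulting diameter. Since $Ne^{-D}\le\sum_j\sum_{n\ge0}e^{-n}(P^n)_{ij}$, we have $N\le2e^D$. If each agent weighs its in-neighbors equally, then $D\le N(1+\ln N)$. The *directed ring* has $p_{i,i-1}=1$, with indices modulo $N$, and $D=N-1$.

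## 3. System setup

### 3.1 Multi-agent systems

Agent $i$, including its local continuous-time feedback, is
$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad u_i=\sum_jp_{ij}\hat y^i_j+v_i.\tag{1}$$
Here $A_i$ is Hurwitz, $u_i$ and $y_i$ are scalar, $v_i$ is a disturbance, and $\hat y_j^i$ is the copy of $y_j$ held by agent $i$. The impulse response is $g_i(t)=C_ie^{A_it}B_i$, with transfer function $T_i$.

### 3.2 Digital platform

Agent $j$ samples at times $0\le s^j_0<s^j_1<\dots\to\infty$. The first sampling time and all sampling intervals are at most $\tau_{\rm MASP}$. The sequences of different agents are unrelated.

A transmitted sample reaches each out-neighbor after a delay in $[0,\tau_{\rm MAD}]$, which may depend on the packet and the receiver. The signal $\hat y^i_j$ holds the most recently sent value among those that have arrived. Before the first arrival it holds an arbitrary value. These initial values and $x(0)$ form the vector $\xi_0$.

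### 3.3 Triggering rule

We use a dynamic rule in the spirit of Girard (2015), evaluated at sampling times only. Fix a forgetting rate $\beta>0$, and let $\eta_j(s^j_0)=0$ and
$$\eta_j(s^j_n)=e^{-\beta(s^j_n-s^j_{n-1})}\eta_j(s^j_{n-1})+|y_j(s^j_n)-y_j(s^j_{n-1})|.$$
Agent $j$ transmits at $s^j_0$, and afterwards at $s^j_n$ if and only if
$$|y_j(s^j_n)-r_j|\ge\varepsilon_j\eta_j(s^j_n),\tag{2}$$
where $r_j$ is its last transmitted value and $\varepsilon_j\ge0$. For $\varepsilon_j=0$ every sample is sent. Transmission times cannot accumulate.

### 3.4 Objective

An implementation has *resolution $h$* if $\tau_{\rm MASP}$, $\tau_{\rm MAD}$ and all $\varepsilon_j$ are at most $h$. It achieves *consensus* if $y_i-y_j\to0$ for all $i,j$ and all $\xi_0$ when $v=0$.

**Problem 1.** Let $h^*$ be the supremum of those $h$ for which every implementation with resolution $h$ achieves consensus. Determine how $h^*$ depends on the size of the network.

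## 4. Design conditions

### 4.1 Dissipativity of the agents

**Condition 1.** There are $M,\alpha,\mu>0$ such that, for all $i$, $t>0$ and $\omega\in\mathbb R$,
$$|g_i(t)|+|\dot g_i(t)|\le Me^{-\alpha t},\qquad T_i(0)=1,\qquad(1+\mu\omega^2)|T_i(\mathrm i\omega)|^2\le1.$$

The first inequality only fixes uniform constants. The last is the frequency-domain form of dissipativity with supply rate $u^2-y^2-\mu\dot y^2$. For a single agent, it says that the gain attains its maximum only at $\omega=0$, and does so nondegenerately.

### 4.2 The ridge inequality

For identical agents, write $T$ and $g$ for $T_i$ and $g_i$, and let $-\alpha_0$ be the largest real part of a pole of $T$. The *ridge inequality*, familiar from the theory of characteristic functions, is
$$|T(\sigma+\mathrm i\omega)|\le T(\sigma)\quad\text{for all }\sigma>-\alpha_0,\ \omega\in\mathbb R.\tag{3}$$
It holds when $g\ge0$. It fails when $T$ has a real zero to the right of $-\alpha_0$, or when no rightmost pole is real.

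### 4.3 Main results

The proofs are given in the appendices.

**Theorem 1.** Suppose that Condition 1 holds. There is $c>0$, depending only on $M,\alpha,\mu,\beta$, such that on every strongly connected graph, every implementation with resolution
$$h\le\frac{c}{\ln^2(2+D)}\tag{4}$$
achieves consensus and satisfies
$$\sum_i\|\dot y_i\|+\sum_{i,j}\|y_i-y_j\|\le C_P\,(|\xi_0|+\|v\|).\tag{5}$$
The constant $C_P$ depends on the agents, $\beta$ and $P$, but not on the timing.

**Theorem 2.** Suppose that the agents are identical, satisfy Condition 1 and violate (3). There are $h_0,C_0>0$ with the following property. For every $h\le h_0$ and every $N\ge\exp(C_0/\sqrt h)$, the directed ring has an implementation with resolution $h$ and a solution with $v=0$ for which some $y_i-y_j$ is a nonzero periodic function times a growing exponential.

This implementation sends every sample, has sampling intervals in $[h/4,3h/4]$, and has delays below $h/4$. Consequently, on directed rings,
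$$h^*\asymp\frac1{\ln^2N}\qquad(N\to\infty).$$

Every packet in this construction arrives before the next one is sent, so the small-delay assumption of Scheres et al. (2022) holds. The construction also rules out string stability under arbitrary timing.

**Corollary 1.** For agents as in Theorem 2 and every $h>0$, there are $N$, $\lambda>1$ and an implementation with resolution $h$ of the open chain $u_{i+1}=\hat y_i^{i+1}$ such that the $\mathcal L_p$-gain from $u_1$ to $u_{lN+1}$ is at least $\lambda^l$, for all $l\ge1$ and $p\in[1,\infty]$.

**Theorem 3.** Suppose that the agents are identical and satisfy Condition 1. Suppose also that (3) is strict for $\omega\ne0$, that $-\alpha_0$ is the only pole of $T$ with that real part (of any multiplicity), and that $\beta>\alpha_0$. Then $h^*\ge h_1$ on every strongly connected graph, where $h_1>0$ depends only on $T$ and $\beta$.

The logarithm has a simple origin. Timing variations of size $h$ can change the exponential rate of a signal by about $\sqrt h$ for each doubling of the number of agents it traverses. The negative part of $g$ matters only once the accumulated change $\sqrt h\ln N$ is of order one. We borrow this mechanism from Khanin et al. (2005), who proved matching logarithmic bounds on the velocity of action minimizers in bounded potentials.

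Three further ideas come from earlier work. The time-varying weights in Appendix A are an analogue of the absolute probability sequences used by Touri and Nedić (2014). Here the kernels are signed, so positivity of the weights has to be proved. Lemma 1 uses the Fourier method for signed convolution powers, see Thomée (1965) and Diaconis and Saloff-Coste (2014). Step I of Appendix C is a continuous-time analogue of a theorem of De Angelis (2003) on powers of polynomials.

## 5. Case study

Consider damped double integrators,
$$\ddot y_i=-2\zeta\dot y_i+\sum_jp_{ij}(\hat y^i_j-y_i),\qquad T(s)=\frac1{s^2+2\zeta s+1}.$$
Since $|T(\mathrm i\omega)|^{-2}=1+(4\zeta^2-2)\omega^2+\omega^4$, Condition 1 holds exactly when $\zeta>1/\sqrt2$. For $1/\sqrt2<\zeta<1$, the poles are not real, and the ring has $h^*\asymp1/\ln^2N$. For $\zeta\ge1$ and $\beta>1$, Theorem 3 gives a size-independent margin.

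To compare with Scheres et al. (2022), add the error $e_i(t)=\cos(\omega t-2\pi i/N)$ to the link leaving agent $i$ of an otherwise ideal ring. Choose $\omega\asymp1/N$ with $\arg T(\mathrm i\omega)=-2\pi/N$. There is a periodic solution on which each $\dot y_i$ has amplitude
$$\frac{\omega|T(\mathrm i\omega)|}{1-|T(\mathrm i\omega)|}\asymp N.$$
Suppose that their Conditions 1 and 2 hold with a supply rate that is nonpositive for $v=0$. Averaging along this solution gives $\gamma_i^2/\mu_i\ge cN^2$ for some $i$, in their notation. The Riccati equation of their Condition 3 then forces
$$\tau^i_{\rm MASP}+\tau^i_{\rm MAD}\le\frac{\pi\sqrt{\mu_i}}{2\gamma_i}\le\frac CN.$$
The same computation applies to any identical agents satisfying our Condition 1.

Finally, Theorem 3 covers agents that have no maximum principle. Let $g$ be proportional to $e^{-t}((t-1)^2-\epsilon)$. For $\epsilon=0$, $g*g$ is a positive multiple of $te^{-t}[(t^2-5t+5)^2+5(t-1)^2]$. It remains positive on $(0,\infty)$ for small $\epsilon>0$. Hence (3) is strict, although $g$ changes sign.

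## 6. Conclusion

Under Condition 1, the required speed of the platforms grows at most like the squared logarithm of the weighted diameter. For identical agents violating the ridge inequality, this growth is unavoidable on rings.

The results concern worst-case timing. The constants are not optimized, and the constructed instability may be extremely slow. For agents that satisfy (3) but have equality at some $\omega\ne0$ or several rightmost poles, we prove only the bound of Theorem 1. These borderline cases and nonlinear agents remain open.

## Appendix A. Proof of Theorem 1

We construct a storage function with time-varying weights. Auxiliary symbols are local to each appendix. Here $c,C$ depend only on $M,\alpha,\mu,\beta$, we put $a=\min\{\alpha,\beta\}/8$, and $h$ is small.

**Step I.** *An integral equation.* Fix a solution and an edge from $j$ to $i$. Let $t_k$ be the sending time of the packet held at time $t$. If $t_k\ge t-2h$, put $\theta=t_k$. Otherwise let $\theta$ be the last sampling time of agent $j$ not after $t-h$. In the second case $\theta>t_k$, and nothing was sent in $(t_k,\theta]$, since it would have arrived. So (2) failed at $\theta$.

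In both cases, $\theta\in[t-2h,t]$ and
$$|\hat y^i_j(t)-y_j(\theta)|\le h\eta_j(\theta)\le Ch\int_0^\theta e^{-\beta(\theta-s)}|\dot y_j(s)|\,ds.$$
Before the first arrival we take $\theta=0$ and count the initial mismatch as a disturbance. Thus, along the solution,
$$\hat y^i_j(t)=y_j(\theta)+\int_0^\theta b(t,s)\dot y_j(s)\,ds,\qquad|b(t,s)|\le Che^{-\beta(\theta-s)}.$$

Set $u=0$ for $t<0$, and write $y_j$ as $g_j*u_j$ plus the free response. We obtain
$$u=Ku+f,\qquad(Ku)_i=\sum_jp_{ij}K_{ij}u_j,\tag{A.1}$$
where $f=0$ for $t<0$ and $|f-v|\le C_P|\xi_0|e^{-a't}$ for some $a'>0$. The causal kernels $K_{ij}(t,s)$ satisfy
$$|K_{ij}(t,s)-g_j(\theta-s)|\le Ch\,\tilde g_j(\theta-s),\qquad\tilde g_j(r)=\int_{[0,r]}e^{-\beta(r-r')}|dg_j|(r').\tag{A.2}$$
The measure $dg_j$ includes the jump at zero and has total mass zero. Therefore
$$\int_{\mathbb R}K_{ij}(t,s)\,ds=1,\qquad|K_{ij}(t,t-r)-g_j(r)|\le C\big(\mathbf 1_{[0,2h]}(r)+he^{-4ar}\big).\tag{A.3}$$
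For $t<0$ we set $K_{ij}(t,s)=g_j(t-s)$.

Fix a horizon $t_1$. For $t>t_1$, replace $K_{ij}(t,s)$ by $g_j(t-s)$ and $f$ by zero. This leaves $u$ unchanged up to $t_1$, so it suffices to prove estimates that are uniform in $t_1$.

By the maximum modulus principle, $|(1+\sqrt\mu s)T_j(s)|\le1$ for $\operatorname{Re}s\ge0$. Hence $|T_j(s)|<1$ there for $s\ne0$, and
$$m_j:=\int rg_j(r)\,dr=-T_j'(0)\ge\sqrt\mu.$$
So the only pole of the ideal resolvent $(I-P\operatorname{diag}T_j(s))^{-1}$ in the closed right half-plane is at zero. It is simple because $\sum_j\pi_jm_j>0$, and its residue has range $\operatorname{span}\{\mathbf 1\}$. Consequently, the ideal resolvent is the identity plus convolution with a bounded kernel. Moreover, all components of the modified $u$ converge exponentially to a common constant.

**Step II.** *Long series connections are almost positive.*

**Lemma 1.** There are $\kappa_0,m_0$ with the following property. Let $G$ be a convolution of $m\ge1$ of the $g_j$, with repetitions allowed. Let $\rho\in\mathcal W_{\kappa_0}$ and $F(t)=\int G(r)\rho(t+r)\,dr$. Then
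$$\int|G(r)|\rho(t+r)\,dr\le CF(t),$$
and $(\ln F)''\ge-C/m$ if $m\ge m_0$.

*Proof.* The functions $\ln T_j$ are analytic and uniformly bounded near zero, and Condition 1 gives $(\ln T_j)''(0)\ge\mu$. Hence there is $\sigma_1>0$ such that, for $|\sigma|\le\sigma_1$,
$$(\ln T_j)''(\sigma)\ge\mu/2,\qquad|T_j(\sigma+\mathrm i\omega)|\le T_j(\sigma)(1+c\omega^2)^{-1/2}.$$
For the second bound, use Taylor's formula for small $\omega$, the bound $|T_j|\le C/|\omega|$ for large $\omega$, and continuity from $\sigma=0$ in between.

Let $\Lambda$ be the sum of the $m$ logarithms and $\bar r=-\Lambda'(0)$. Fourier inversion gives
$$q_\sigma(r):=G(r)e^{-\sigma r-\Lambda(\sigma)}=\frac1{2\pi}\int e^{\mathrm i\omega r}\prod\frac{T_j(\sigma+\mathrm i\omega)}{T_j(\sigma)}\,d\omega.$$
For $m\ge4$, it follows that $|q_\sigma^{(l)}|\le Cm^{-(l+1)/2}$, $l=0,1,2$.

At $r=-\Lambda'(\sigma)$, substitute $\omega=x/\sqrt m$. For bounded $x$ the integrand is
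$$\exp\big(-\Lambda''(\sigma)x^2/(2m)+O(|x|^3/\sqrt m)\big),$$
and it is dominated by $(1+cx^2/2)^{-1}$. Thus $q_\sigma(r)\ge cm^{-1/2}$ for large $m$, uniformly. These points $r$ cover an interval $J=[\bar r-\delta m,\bar r+\delta m]$ with $\delta>0$ fixed. On $J$,
$$G>0,\qquad|(\ln G)'|\le C,\qquad|(\ln G)''|\le C/m.$$
Also $G\ge cm^{-1/2}$ within distance one of $\bar r$.

For all $r$ and $|\sigma|\le\sigma_1$, we have $|G^{(l)}(r)|\le Ce^{Cm\sigma^2+\sigma(r-\bar r)}$. Choosing $\sigma$ small, with sign opposite to $r-\bar r$, gives $|G^{(l)}(r)|\le Ce^{-\sigma_2|r-\bar r|}$ outside $J$, for a fixed $\sigma_2>0$.

Take $\kappa_0\le\sigma_2/2$ and put $I_l=\int_JG^{(l)}(r)\rho(t+r)\,dr$. Then $I_0\ge cm^{-1/2}\rho(t+\bar r)$. Hence the integrals of $|G^{(l)}(r)|\rho(t+r)$ outside $J$ are at most $Ce^{-cm}I_0$. This proves the first claim for $m\ge m_0$.

Furthermore, $|I_l|\le CI_0$. The identity $G''=G'^2/G+G(\ln G)''$ and the Cauchy–Schwarz inequality give $I_2\ge I_1^2/I_0-CI_0/m$. Since $F^{(l)}=(-1)^lI_l+O(e^{-cm}I_0)$, the second claim follows.

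For $m<m_0$, we have $\int G=1$ and $|G(r)|\le Ce^{-4ar}$, so $F=(1+O(\kappa_0))\rho$. Decreasing $\kappa_0$ completes the proof. ∎

**Step III.** *Dissipation with slowly varying weights.* For a scalar signal $u$, let $\bar u$ be its response through $1/(s+1)$, and put $z=u-\bar u=\dot{\bar u}$. Then
$$u(t-r)-\bar u(t)=z(t-r)-\int_0^rz(t-r')\,dr'=:(Z_rz)(t),\qquad\|Z_rz\|\le(1+r)\|z\|.\tag{A.4}$$

**Lemma 2.** If $\kappa$ and $h$ are small, $\rho\in\mathcal W_\kappa$, $K_{ij}$ satisfies (A.3), and $\int\rho z^2<\infty$, then
$$\int\rho\,\big[K_{ij}(u^2)-(K_{ij}u)^2\big]\ge c\int\rho z^2.$$
The same holds with integrals over one period if $\rho$ and $K_{ij}$ are $L$-periodic and $u(t+L)=-u(t)$.

*Proof.* The bracket at time $t$ is unchanged when the number $\bar u(t)$ is subtracted from $u$. So it is a quadratic expression in $(Z_rz)(t)$. For $\tilde z=\sqrt\rho\,z$, Minkowski's inequality gives
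$$\|\sqrt\rho\,Z_rz-Z_r\tilde z\|\le(1+r)(e^{\kappa(1+r)}-1)\|\tilde z\|.$$
By (A.3), the left-hand side of the claim therefore differs by at most $C(\kappa+h)\|\tilde z\|^2$ from the bounded quadratic form
$$\mathcal Q(\tilde z)=\int g_j(r)\|Z_r\tilde z\|^2dr-\Big\|\int g_j(r)Z_r\tilde z\,dr\Big\|^2.$$
If $\tilde z$ is the response of some $\tilde u\in\mathcal L_2$ through $s/(s+1)$, then $\mathcal Q(\tilde z)=\|\tilde u\|^2-\|g_j*\tilde u\|^2$. By Condition 1 and Parseval's identity, this is at least $\min\{1,\mu\}\|\tilde z\|^2$. Such $\tilde z$ are dense in $\mathcal L_2$, which proves the claim. In the antiperiodic case, use Fourier series. ∎

**Step IV.** *Construction of the weights.* Fix $\kappa\le\min\{\kappa_0,a\}$ small enough for Lemma 2 and the estimates below. Consider the adjoint equation
$$\rho_j(s)=\sum_ip_{ij}\int\rho_i(t)K_{ij}(t,s)\,dt,\qquad\rho(s)=\pi\ \text{ for }s>t_1.\tag{A.5}$$
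This backward Volterra equation has a unique locally bounded solution. The difference $\rho-\pi$ is the response of the ideal adjoint system to a bounded integrable input, which depends only on $\rho|_{[0,t_1]}$. By Step I, $\rho$ is bounded.

For a vector signal $\phi$, define
$$\Phi_t[\phi]=\sum_{i,j}p_{ij}\int_t^\infty\rho_i(t')\int_{-\infty}^tK_{ij}(t',s)\phi_j(s)\,ds\,dt'.$$
Fubini's theorem and (A.5) give
$$\tfrac d{dt}\Phi_t[\phi]=\sum_i\rho_i(t)\,(\phi-K\phi)_i(t).\tag{A.6}$$
In particular, $\Phi_t[\mathbf 1]$ is constant. Its value for $t>t_1$ is $\bar\Phi=\sum_j\pi_jm_j\asymp1$.

**Lemma 3.** Under (4) with $c$ small, $\rho_j\in\mathcal W_\kappa$ and $C^{-1}e^{-2D}\le\rho_j\le C$ for all $j$.

*Proof.* Suppose first that all $\rho_j\in\mathcal W_\kappa$. We derive the two-sided bound and the improvement $\rho_j\in\mathcal W_{\kappa/2}$.

By (A.3),
$$\rho_j=(1+O(\kappa+h))\sum_ip_{ij}\rho_i,\qquad\bar\Phi=\sum_{i,j}p_{ij}\rho_i(t)\,(m_j+O(\kappa+h)).$$
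The first relation gives $\rho_j\ge e^{-1}p_{ij}\rho_i$, and hence $\rho_j(t)\ge e^{-D}\max_i\rho_i(t)$. The second gives $\sum_i\rho_i(t)\asymp1$. Since $N\le2e^D$, the two-sided bound follows.

Let $(R\phi)_j(s)=\sum_ip_{ij}\int g_j(r)\phi_i(s+r)\,dr$ be the ideal adjoint operator. By (A.3), $|\rho-R\rho|\le Ch\rho$ componentwise. Each component of $R^m\rho$ is a nonnegative combination of functions $F$ as in Lemma 1. The first part of that lemma yields
$$|R^m\rho-R^{m+1}\rho|=|R^m(\rho-R\rho)|\le Ch\,R^m\rho.$$
Hence $w=\ln\rho_j$ satisfies $|w-\ln(R^m\rho)_j|\le Chm$ for every $m$.

Sums of log-convex functions are log-convex. So the second part of Lemma 1 shows that $\ln(R^m\rho)_j(t)+Ct^2/m$ is convex for $m\ge m_0$. Therefore
$$w(t+r)\le\tfrac12\big(w(t)+w(t+2r)\big)+C(hm+r^2/m).$$
For $|r|\ge1$, choose $m=\lceil|r|/\sqrt h\rceil$. This gives the central estimate
$$\frac{w(t+r)-w(t)}{|r|}\le\frac{w(t+2r)-w(t)}{2|r|}+C\sqrt h.\tag{A.7}$$
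Apply it $l$ times. The oscillation of $w$ is at most $2D+C$, so
$$\frac{w(t+r)-w(t)}{|r|}\le2^{-l}(2D+C)+Cl\sqrt h.$$
Some $l\le C\ln(2+D)$ makes the first term at most $\kappa/16$. By (4), the second is then at most $\kappa/16$. For $|r|<1$, compare both points with a third at distance between one and two from each. We conclude that $\rho_j\in\mathcal W_{\kappa/2}$.

To remove the initial supposition, replace $K_{ij}(t,s)$ by $(1-\lambda)g_j(t-s)+\lambda K_{ij}(t,s)$, $\lambda\in[0,1]$. This preserves (A.3). The solution $\rho^\lambda$ is continuous in $\lambda$, uniformly on $[0,t_1]$, and hence uniformly on $\mathbb R$ by the representation following (A.5). Consider the set of $\lambda$ for which all $\rho_j^\lambda\in\mathcal W_\kappa$. It contains zero, since $\rho^0=\pi$. By the lower bound and the improvement, it is both closed and open. So it contains one. ∎

**Step V.** *Storage function.* Put $\bar m(t)=\Phi_t[u]/\bar\Phi$ and
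$$U(t)=\Phi_t[u^2]-\bar\Phi\,\bar m(t)^2,$$
with squares taken componentwise. Then $U(0)=0$, and $U(t)\to0$ by Step I. Integrating $\dot U$ by means of (A.1) and (A.6) gives
$$\mathcal E:=\sum_i\int\rho_i\big[K(u^2)-(Ku)^2\big]_i=\sum_i\int\rho_i\big[2(u_i-\bar m)f_i-f_i^2\big].\tag{A.8}$$

Let $X^2=\sum_j\|z_j\|^2+\sum_{i,j}\|\bar u_i-\bar u_j\|^2$, which is finite by Step I. The bracket on the left of (A.8) equals
$$\sum_jp_{ij}\Big[K_{ij}(u_j^2)-(K_{ij}u_j)^2+(K_{ij}u_j-u_i+f_i)^2\Big].$$
By (A.4), $\|K_{ij}u_j-\bar u_j\|\le C\|z_j\|$. Lemmas 2 and 3 and connectivity thus give $X^2\le C_P(\mathcal E+\|f\|^2)$.

On the other hand,
$$|\bar m(t)-\bar u_1(t)|\le C_P\sum_j\int_0^\infty e^{-ar}|u_j(t-r)-\bar u_1(t)|\,dr.$$
So $\|u_i-\bar m\|\le C_PX$, and (A.8) gives $\mathcal E\le C_PX\|f\|$. Hence $X\le C_P\|f\|$, uniformly in $t_1$.

The signals $\frac d{dt}(g_j*u_j)$ and $g_j*u_j-\bar u_j$ have norms at most $C\|z_j\|$. Adding the free responses and letting $t_1\to\infty$ proves (5). Finally, $y_i-y_j$ and its derivative lie in $\mathcal L_2$, so $y_i-y_j\to0$. ∎

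## Appendix B. Proof of Theorem 2 and Corollary 1

One part of the ring steepens a slow transition until the failure of (3) produces an overshoot. The remainder turns this overshoot into a slow transition of larger amplitude.

Choose $s_*=\sigma_*+\mathrm i\omega_*$ violating (3), and let $I$ be the closed interval between $0$ and $\sigma_*$. We may assume that $T>0$ on $I$. Otherwise, move $\sigma_*$ to just before the first real zero, and choose $\omega_*$ so that $|T(s_*)|$ stays away from zero. Condition 1 gives $\sigma_*\ne0$.

Let $\varsigma=\operatorname{sign}\sigma_*$, and fix $a$ with $\max\{0,-\sigma_*\}<a<\alpha_0$. Put $d=h/2$, which is assumed small. Constants do not depend on $d$ or $N$.

**Step I.** *Two timing patterns.* Sequences are indexed by $d\mathbb Z$, and $\nabla\phi(t)=\phi(t)-\phi(t-d)$. Let $S$ be the step response of $T$, and let $\Delta:d\mathbb Z\to[0,d/2)$.

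An agent of *type A* receives $\phi(s)$ at time $s$ and samples its output at the times $t-\Delta(t)$. An agent of *type B* receives $\phi(s)$ at time $s+\Delta(s)$ and samples on the grid. They map received sequences to sent sequences through the kernels
$$\mathsf A_\Delta(t,s)=S(t-\Delta(t)-s)-S(t-\Delta(t)-s-d),$$
$$\mathsf B_\Delta(t,s)=S(t-s-\Delta(s))-S(t-s-d-\Delta(s+d)).$$
Both operators fix constants and are strictly causal. Their absolute row sums, weighted by $e^{a(t-s)}$, are at most $C$.

Put $\mathsf A_\Delta^\dagger=\mathsf B_{\Delta(-\cdot)}$, and let $\dagger$ reverse the order of products. For $\psi$ of at most linear growth, summation by parts gives
$$\nabla(\mathsf A\psi)(-s)=\sum_t\nabla\psi(-t)\,\mathsf A^\dagger(t,s).\tag{B.1}$$
This is a duality of the kind introduced by Siegmund (1976). With $[\psi,\phi]=\sum_t\nabla\psi(-t)\phi(t)$, it implies $[\mathsf A\psi,\phi]=[\psi,\mathsf A^\dagger\phi]$ when $\nabla\psi$ is summable and $\phi$ is bounded.

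**Step II.** *Steering a signal by its sampling times.* For constant $\Delta$, put $r_\Delta=d\lceil(r+\Delta)/d\rceil$. Then $\mathsf A_\Delta$ has the transfer function
$$T_\Delta(s)=\int g(r)e^{-sr_\Delta}dr=T(s)+O(d),$$
uniformly near $I\cup\{s_*\}$. Let $\Lambda=\ln T_{d/4}$ on $I$. Its first two derivatives are bounded uniformly in $d$, and $\Lambda(0)=0$.

**Lemma 4.** There is $c_1>0$ such that, in each of the following cases, $\mathsf A_\Delta\phi=\phi^+$ on the grid for some $\Delta$.

(a) $\phi'>0$, $\ln\phi'$ is $c_1d$-Lipschitz, and $\phi^+=\phi(\cdot+\nu)$ with $|\nu-\Lambda'(0)|\le c_1d$. If $\phi'$ has a period $L\in d\mathbb N$, then $\Delta$ can be taken $L$-periodic.

(b) $\phi,\phi^+>0$, $q=\phi'/\phi$ takes values in $I\setminus\{0\}$, $\ln|q|$ is $c_1d$-Lipschitz, and $|\ln(\phi^+/\phi)-\Lambda(q)|\le c_1d|q|$.

*Proof.* Fix a grid point $t$. Let $q=0$ in case (a) and $q=q(t)$ in case (b). In both cases,
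$$|\phi'(t-x)-\phi'(t)e^{-qx}|\le Cc_1d\,|\phi'(t)|e^{ax},\qquad x\ge0.$$
Indeed, the logarithms of $\phi'(t-x)/\phi'(t)$ and $e^{-qx}$ differ by at most $Cc_1d(x+x^2)$, and both are at most $(\max\{0,-\sigma_*\}+c_1d)x$.

Let $H(q,\Delta)=-\int g(r)\int_0^{r_\Delta}e^{-qx}dx\,dr$, so that $T_\Delta(q)=1+qH(q,\Delta)$. Writing $\Delta$ for $\Delta(t)$, we obtain
$$\mathsf A_\Delta\phi(t)=\phi(t)+\phi'(t)\big(H(q,\Delta)+O(c_1d)\big),$$
$$\phi^+(t)=\phi(t)+\phi'(t)\big(H(q,d/4)+O(c_1d)\big).$$
Moreover,
$$\partial_\Delta H=-\sum_{k\ge1}g(kd-\Delta)\int_{kd}^{(k+1)d}e^{-qx}dx=-T(q)+O(d)\le-c.$$
For small $c_1$, the intermediate value theorem provides $\Delta(t)\in[d/8,3d/8]$. In the periodic case, the equations at $t$ and $t+L$ coincide. ∎

**Step III.** *Steepening a transition.* Let $\chi$ be smooth, even and nonincreasing on $[0,\infty)$, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. We choose large constants $k_0\in\mathbb N$, $Q$ and $b$, in this order. A length $\ell\ge d^{-3}$ will be fixed in Step IV.

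Put $k_1=\lceil b/\sqrt d\rceil$. For $k_0\le k\le k_1$, let
$$\sigma_k=\sigma_*k^2/k_1^2,\quad\delta_k=\sigma_k-\sigma_{k-1},\quad r_k=\ell Q^{k_1-k},\quad W_k(n,t)=\sigma_kt+\Lambda(\sigma_k)n,$$
where $(n,t)\in\mathbb R^2$. With $\gamma=|\sigma_{k_0}|$, we have
$$|\delta_k|\le2|\sigma_k|/k_0,\qquad\delta_k^2\le Cd|\sigma_k|/b^2,\qquad\gamma\le Cd/b^2.$$
For $k>k_0$, write $W_k-W_{k-1}=\delta_k\xi_k$ with $\xi_k=t+\nu_kn$. Then $\nu_k=\Lambda'(\sigma_{k-1})+O(|\delta_k|)$. Define
$$\chi_k=\chi\Big(\frac n{r_k}\Big)\chi\Big(\frac{\xi_k}{\delta_kr_k}\Big),\qquad W=W_{k_0}+\sum_{k=k_0+1}^{k_1}\delta_k\xi_k\chi_k.$$

On the support of $\chi_{k+1}$, we have $|n|\le2r_{k+1}$ and $|\xi_k|\le C|\delta_k|r_{k+1}$. For large $Q$, therefore, $\chi_k=1$ near this support. So locally $W=W_{k-1}+\delta_k\xi_k\chi_k$ for a single $k$. Differentiation gives
$$\partial_tW=\sigma_{k-1}+\delta_k\vartheta,\qquad\partial_nW=\Lambda(\sigma_{k-1})+\nu_k\delta_k\vartheta+O(\delta_k^2).$$
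Here $\vartheta=\chi(n/r_k)\,(x\chi(x))'$ at $x=\xi_k/(\delta_kr_k)$, so $-C\le\vartheta\le1$. For large $k_0$, it follows that
$$\tfrac12\le\frac{\partial_tW}{\sigma_k}\le1,\qquad|\partial_nW-\Lambda(\partial_tW)|\le C\delta_k^2\le\frac{Cd}{b^2}|\partial_tW|.\tag{B.2}$$
The gradient of $\partial_tW$ is $O(1/\ell)$.

Let $n_0=\lceil r_{k_0}\rceil$. All cutoffs are supported inside the square $|n|,|t|<n_0$. Let $\Sigma\le Cn_0$ exceed the maximum of $|W|$ on that square by one. Let $\Psi$ be the distribution function with density $e^{-|w|}/2$, and put
$$V_n(t)=\Psi(W(n,t)-\Sigma),\qquad q=\partial_t\ln V_n(t).$$
Where $W<\Sigma$, the function $\ln V_n(t)$ differs from $W$ by a constant, and (B.2) applies. Elsewhere $W=W_{k_0}$, so $|q|\le\gamma$ and
$$\partial_n\ln V_n=q\Lambda(\sigma_{k_0})/\sigma_{k_0}=\Lambda(q)+O(\gamma|q|).$$
Note also that $\ln(\Psi'/\Psi)$ is 2-Lipschitz. Thus $q\in I\setminus\{0\}$ everywhere, $\ln|q|$ is $Cd/b^2$-Lipschitz in $(n,t)$, and $|\partial_n\ln V_n-\Lambda(q)|\le Cd|q|/b^2$.

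Now fix $b$ so large that $\gamma\le c_1d$ and every pair $(V_n,V_{n+1})$ satisfies the hypotheses of Lemma 4(b) with $c_1/2$ in place of $c_1$. From here on, $\gamma\asymp d$. A product of $n_0$ operators of type A maps the slow transition $V_{-n_0}$ to $V_0$.

**Step IV.** *An overshoot.* Write $\Psi_\tau(t)=\Psi(\gamma(t-\tau))$.

**Lemma 5.** There are $n_*\in[d^{-3},\exp(C/\sqrt d)]$, numbers $|\tau_1|,|\tau_2|\le n_*$, and a product $\mathsf M=\mathsf F_2^\dagger\mathsf A_0^m\mathsf F_1$ of at most $n_*$ operators such that
$$\big|[\Psi_{\tau_2},\mathsf M(2\Psi_{\tau_1}-1)]\big|\ge1+e^{-n_*}.$$
Here $m\ge1$, and $\mathsf F_1,\mathsf F_2$ are products of operators of type A.

*Proof.* The function $W(0,\cdot)$ is odd. It equals $\sigma_*t$ for $|t|\le\ell':=|\delta_{k_1}|\ell$, and $\ell'\ge c\sqrt d\,\ell$. Put
$$\tilde\chi(t)=\chi(2t/\ell'),\qquad Y(t)=\tfrac12e^{-\Sigma}d^2\tilde\chi(t)e^{s_*t},\qquad V^\varphi=V_0+\operatorname{Re}(e^{\mathrm i\varphi}Y).$$
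We have $|\ln(V^\varphi/V_0)|\le2d^2$, and $V^\varphi\ne V_0$ only where $q(0,t)=\sigma_*$. So Lemma 4(b) allows $V^\varphi$ in place of $V_0$ as the last target, for every phase $\varphi$.

For small $d$, $|T_0(s_*)|\ge e^{c_2}T_0(\sigma_*)$ with $c_2>0$ fixed. Let $b_1$ be a constant bounding $|(\ln T_0)'|$ on $I$. Given $m$, choose $x\in d\mathbb Z$ with $b_1m\le\varsigma x\le b_1m+1$. Then
$$T_0(q)^me^{qx}\le\Theta:=T_0(\sigma_*)^me^{\sigma_*x}\quad(q\in I),$$
and in particular $\Theta\ge1$. Consider the bilinear form
$$Z(\psi,\phi)=\sum_t\nabla\psi(-t)\,(\mathsf A_0^m\phi)(t+x).$$
The convolution kernel $G_m$ of $\mathsf A_0^m$ satisfies $\sum_r|G_m(r)|e^{ar}\le C^m$.

We first bound $Z(V_0,V_0)$. Since $W(0,\cdot)$ is odd, $\Omega(t)=V_0(t)V_0(-t)\le e^{-2\Sigma}$. For $|t|\ge n_0$, also $\Omega(t)\le e^{-\Sigma-\gamma|t|}$. Hence $d\sum_t\Omega(t)\le Ce^{-2\Sigma}n_0/\gamma$. The total variation of $q=q(0,\cdot)$ is at most $C(\gamma+\sum_k|\delta_k|)\le C$. It follows that
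$$d\sum_t\Big|\frac{V_0(t+y)}{V_0(t)}-e^{q(t)y}\Big|\le C(1+y^2)\max\{1,e^{\sigma_*y}\}.$$
Take $y=x-r$, sum against $|G_m(r)|$, and use $|\nabla V_0|\le CdV_0$. This yields
$$|Z(V_0,V_0)|\le e^{-2\Sigma}\big(C\Theta n_0/\gamma+C^m\big).\tag{B.3}$$

Next, $\sum_t|\tilde\chi(t+y)-\tilde\chi(t)|\le2|y|/d$ for $y\in d\mathbb Z$. Replacing all shifted cutoffs by $\tilde\chi(t)$ gives
$$Z(Y,Y)=\tfrac14e^{-2\Sigma}d^4\Big[(1-e^{-s_*d})T_0(s_*)^me^{s_*x}\sum_t\tilde\chi(t)^2+O(C^m/d)\Big].$$
Therefore
$$|Z(Y,Y)|\ge e^{-2\Sigma}\big(cd^5\ell e^{c_2m}\Theta-C^m\big).\tag{B.4}$$

The constants in (B.3) and (B.4) do not depend on $\ell$, and $n_0\le2\ell Q^{k_1}$. Choose first $m=\lceil C_1/\sqrt d\rceil$ and then $\ell=\exp(C_2/\sqrt d)$, with large constants $C_1,C_2$. Then
$$|Z(V_0,V_0)|-\tfrac12|Z(Y,Y)|\le-e^{-2\Sigma}.$$
The mean of $Z(V^{\varphi_0-\varphi},V^\varphi)$ over $\varphi\in[0,2\pi]$ is $Z(V_0,V_0)+\frac12\operatorname{Re}(e^{\mathrm i\varphi_0}Z(Y,Y))$. Hence some phases satisfy $\varsigma Z(V^{\varphi_2},V^{\varphi_1})\le-e^{-2\Sigma}$.

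Write $V=V_{-n_0}$. Then $2V-1=\varsigma(2\Psi_{\tau_1}-1)$ with $|\tau_1|\le Cn_0/\gamma$. Put $\tau_2=\tau_1-x$. Let $\mathsf F_1$ map $V$ to $V^{\varphi_1}$, and let $\mathsf F_2$ map $V(\cdot+x)$ to $V^{\varphi_2}(\cdot+x)$. By duality,
$$[\Psi_{\tau_2},\mathsf MV]=\varsigma Z(V^{\varphi_2},V^{\varphi_1})\le-e^{-2\Sigma}.$$
Since $[\Psi_{\tau_2},\mathsf M1]=1$, the lemma follows. ∎

**Step V.** *Regenerating the transition.* Let $L$ be the largest multiple of $d$ not exceeding $N^{1/5}$. For $C_0$ large, $L\ge n_*^2$. Hence $\gamma L\ge cL^{5/6}$ and $n_*\le L^{1/2}$. Put $\epsilon=e^{-\gamma L/4}$. Then, for every fixed $C$,
$$C^{n_*}(N/d)^C\epsilon^{1/3}\to0\quad\text{as }d\to0,\tag{B.5}$$
uniformly over the admissible $N$.

We now work in the finite-dimensional space of real sequences with $\phi(t+L)=-\phi(t)$. Let $[\cdot,\cdot]_L$ be the pairing of Step I, summed over one period. It is symmetric, and the duality holds for $L$-periodic $\Delta$.

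Let $\Xi$ be a primitive of $\sum_{l\in\mathbb Z}\Psi'_{lL}$, and put $\Xi_\tau=\Xi(\cdot-\tau)$. The periodic weights $w_\tau(t)=\nabla\Xi_\tau(-t)$ sum to one over a period. They define an inner product $\langle\cdot,\cdot\rangle_\tau$.

Let $e_\tau$ be the antiperiodic square wave equal to one on $[-\tau-L/2,-\tau+L/2)$. Let $j_\tau(t)$ be the distance from $t$ to its nearest jump. Then
$$w_\tau(t)\asymp d\gamma\epsilon^2e^{\gamma j_\tau(t)}.\tag{B.6}$$
Finally, let $E_\tau$ be the antiperiodic sequence with $\nabla E_\tau(-t)=2w_\tau(t)e_\tau(t)$. It satisfies $|E_\tau|\le1$ and $[E_\tau,\psi]_L=2\langle\psi,e_\tau\rangle_\tau$. For $|t-\tau|<L/2$, we have $E_\tau=2\Psi_\tau-1+O(\epsilon^2)$.

**Lemma 6.** Let $L^4\le n_1,n_2\le N$, and prescribe a sign. There are products $\mathsf R_1,\mathsf R_2$ of $n_1$ and $n_2$ $L$-periodic operators of type A such that, for $\|\phi\|_\infty\le1$,
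$$\mathsf R_1\mathsf R_2^\dagger\phi=\pm\langle\phi,e_{\tau_2}\rangle_{\tau_2}E_{\tau_1}+O(N^2Ld^{-3}\epsilon)$$
in the maximum norm, with the prescribed sign.

*Proof.* The function $\ln\Xi'$ is $\gamma$-Lipschitz. By Lemma 4(a), there is a periodic $\mathsf A$ with $\mathsf A\Xi_\tau=\Xi_{\tau'}$ whenever $|\tau-\tau'-\Lambda'(0)|\le c_1d$. Let $\mathsf B=\mathsf A^\dagger$. By (B.1), $\sum w_\tau\mathsf B(\phi^2)=\|\phi\|_{\tau'}^2$.

Let $u$ and $y$ be the continuous-time input and output of this type B agent. Apply Lemma 2 with weight $\rho(t)=w_\tau(d\lfloor t/d\rfloor)/d$ and kernel $g(d\lfloor t/d\rfloor-s)$. It gives
$$\|\phi\|_{\tau'}^2-\|\mathsf B\phi\|^2_\tau\ge c\int\rho z^2.$$
As $\dot y$ is the response of $z$ through $(s+1)T(s)$, we also have
$$\|\nabla\mathsf B\phi\|_\tau^2\le Cd^2\int\rho\dot y^2\le Cd^2\int\rho z^2.$$
Hence
$$\|\mathsf B\phi\|_\tau^2+\|\nabla\mathsf B\phi\|_\tau^2\le\|\phi\|_{\tau'}^2.\tag{B.7}$$

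Write $\phi^\perp$ for the component orthogonal to $e_\tau$. Compare $\phi$ with its value at the grid point nearest to $-\tau$. By (B.6) and the Cauchy–Schwarz inequality, $\|\phi^\perp\|_\tau\le C(L/d)\|\nabla\phi\|_\tau$.

Next, $|\mathsf Be_{\tau'}-e_\tau|\le Ce^{-aj_\tau}$. So (B.6) gives $\langle\mathsf Be_{\tau'},e_\tau\rangle_\tau\ge1-C\epsilon^2$. Since $\mathsf B$ is a contraction, it and its Hilbert space adjoint satisfy
$$\|\mathsf Be_{\tau'}-e_\tau\|_\tau\le C\epsilon,\qquad\|\mathsf B^*e_\tau-e_{\tau'}\|_{\tau'}\le C\epsilon.$$
Thus, for $\|\phi\|_{\tau'}\le1$, one step changes the coefficient of the square wave by at most $C\epsilon$. By (B.7), it also gives
$$\|(\mathsf B\phi)^\perp\|_\tau\le(1-cd^2/L^2)\|\phi^\perp\|_{\tau'}+C\epsilon.$$

For $k=1,2$, let $\mathsf R_k$ be a product of $n_k$ such operators $\mathsf A$, mapping some $\Xi_{\tau_k^0}$ to $\Xi_{\tau_k}$. Since $n_k\ge L^4$, iteration shows that $\mathsf R_k^\dagger\phi$ is within $CN\epsilon$ of $\langle\phi,e_{\tau_k}\rangle_{\tau_k}e_{\tau_k^0}$ in the norm $\|\cdot\|_{\tau_k^0}$. By (B.6),
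$$\big|\mathsf R_k^\dagger\phi-\langle\phi,e_{\tau_k}\rangle_{\tau_k}e_{\tau_k^0}\big|\le CNd^{-1}\exp(-\gamma j_{\tau_k^0}/2).\tag{B.8}$$

The admissible values of $\tau_2^0$ fill an interval of length $2c_1dn_2\ge2L$. Choose $\tau_1^0+\tau_2^0\in L/2+L\mathbb Z$. Then
$$j_{\tau_2^0}(-t)+j_{\tau_1^0}(t)=L/2,\qquad[e_{\tau_2^0},e_{\tau_1^0}]_L=\pm2.$$
Either sign is available, by shifting $\tau_2^0$ by $L$. For $\|\psi\|_\infty\le1$, (B.8) now gives
$$[\mathsf R_1\mathsf R_2^\dagger\phi,\psi]_L=[\mathsf R_2^\dagger\phi,\mathsf R_1^\dagger\psi]_L=\pm\langle\phi,e_{\tau_2}\rangle_{\tau_2}[E_{\tau_1},\psi]_L+O(N^2Ld^{-3}\epsilon).$$
In the mixed error terms, we used symmetry to place $\nabla$ on the square wave. Pairing with a square wave $\psi$ returns twice the value at an arbitrary grid point, which proves the lemma. ∎

**Step VI.** *Closing the ring.* Obtain $\mathsf M_L$ from $\mathsf M$ by keeping each timing function on $[-L/2,L/2)$ and repeating it periodically. By causality, the two kernels agree for $s,t\in[-L/3,L/3]$. Their weighted row sums are at most $C^{n_*}$. Splitting the sum at $|t|=L/4$ gives
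$$\langle\mathsf M_LE_{\tau_1},e_{\tau_2}\rangle_{\tau_2}=[\Psi_{\tau_2},\mathsf M(2\Psi_{\tau_1}-1)]+O(C^{n_*}\epsilon^{1/3}).$$

Choose $n_1,n_2$ so that $\mathsf K=\mathsf R_1\mathsf R_2^\dagger\mathsf M_L$ has exactly $N$ factors. By Lemma 6, $\mathsf K$ is within $C^{n_*}N^2Ld^{-3}\epsilon$ of a rank-one operator $\mathsf K_0$. By Lemma 5 and (B.5), a suitable sign gives it the trace $\lambda_0\ge1+e^{-n_*}/2$.

The inverse $(I-\mathsf K_0)^{-1}=I+\mathsf K_0/(1-\lambda_0)$ has norm at most $C^{n_*}$. By (B.5), every operator on the segment from $I-\mathsf K_0$ to $I-\mathsf K$ is therefore invertible. Since $\det(I-\mathsf K_0)=1-\lambda_0$, we obtain
$$\det(I-\mathsf K)<0.\tag{B.9}$$

For $\sigma\ge0$, define $\mathsf K(\sigma)\phi=e^{-\sigma\cdot}\mathsf K(e^{\sigma\cdot}\phi)$. This matrix is continuous in $\sigma$, and it tends to zero as $\sigma\to\infty$ by strict causality. So $\det(I-\mathsf K(\sigma))=0$ for some $\sigma>0$. A kernel vector yields a nonzero solution on the ring, with every output equal to $e^{\sigma t}$ times an antiperiodic function.

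The only type A agent followed by a type B agent has $\Delta=0$. Hence all delays are below $d/2=h/4$, and all sampling intervals lie in $[h/4,3h/4]$. We take $d/2$ as the initial time, when no packet is in transit.

If all outputs coincided, each agent would be driven by a sampled and delayed copy of its own output. Theorem 1 for a single agent with a self-loop would then give $\dot y_i\in\mathcal L_2$, a contradiction. So some $y_i-y_j$ is nonzero. Together with Theorem 1, this proves Theorem 2. ∎

For Corollary 1, we may assume $h\le h_0$. By (B.9), $\mathsf K$ has a real eigenvalue $\lambda>1$. Repeat its $N$ timing patterns along the chain, and take the held eigenvector as $u_1$. In steady state, $u_{lN+1}=\lambda^lu_1$. Truncating the input to a growing number of periods adds only exponentially decaying transients at both ends. The bound on the gain follows. ∎

## Appendix C. Proof of Theorem 3

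**Step I.** *High convolution powers of $g$ are positive.* By strictness in (3), $T>0$ on $(-\alpha_0,\infty)$. Put $\Lambda=\ln T$. We first show that $\Lambda''>0$.

Let $bz^l$, $l\ge2$, be the first nonzero nonlinear term of the Taylor series of $\Lambda(\sigma+z)$. Then (3) implies $b\operatorname{Re}z^l\le b(\operatorname{Re}z)^l$ for $|z|=1$. Unless $l=2$ and $b>0$, a nonreal $z$ with $z^l=\operatorname{sign}b$ contradicts this.

Let $k$ be the multiplicity of the pole $-\alpha_0$, and let $\varrho$ be the relative degree. For $\lambda=\sigma+\alpha_0$, put
$$f_\lambda(z)=T(\sigma+\lambda z)/T(\sigma).$$
These functions converge locally uniformly on $\operatorname{Re}z>-1$ to $(1+z)^{-k}$ as $\lambda\to0$, and to $(1+z)^{-\varrho}$ as $\lambda\to\infty$.

Let $w(x)=x^{-k}$ for $x\le1$ and $w(x)=x^{-\varrho}$ for $x\ge1$. By the assumption on the poles, $|T(s)|\le Cw(|s+\alpha_0|)$ for $\operatorname{Re}s>-\alpha_0$, and $T(\sigma)\ge cw(\lambda)$. Hence $|f_\lambda(\mathrm ix)|\le C/|x|$. Compactness of $[0,\infty]$ now gives, uniformly in $\lambda$,
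$$(\ln f_\lambda)''(0)\asymp1,\qquad|f_\lambda(\mathrm ix)|\le(1+cx^2)^{-1/2}.$$

The Fourier inversion argument of Lemma 1, applied to $f_\lambda^n$, yields an $n_1$ such that $g^{*n}(-n\Lambda'(\sigma))>0$ for all $n\ge n_1$ and all $\sigma>-\alpha_0$. The range of $-\Lambda'$ is $(0,\infty)$. So $g^{*n}>0$ on $(0,\infty)$ for $n\ge n_1$.

**Step II.** *Positivity survives the implementation.* Use (A.1) and (A.2) with $v=0$ and without a horizon. Since $T(\sigma)>0$ for large $\sigma$, either $g(0)>0$ or $g$ increases from zero near the origin. So $\tilde g\le Cg$ on some interval $[0,\delta]$. For small $h$, every link kernel is therefore nonnegative at lags up to $\delta$. The same then holds for every product of link kernels.

Since $\beta>\alpha_0$, (A.2) also gives
$$|K_{ij}(t,t-r)-g(r)|\le C\big(\mathbf 1_{[0,2h]}(r)+h(1+r)^{k-1}e^{-\alpha_0r}\big).$$
Let $n_1\le n<2n_1$ and $4n_1h<\delta$. Expanding a product of $n$ link kernels shows that, at lags $r\ge\delta$, it differs from $g^{*n}(r)$ by at most $Ch(1+r)^{nk-1}e^{-\alpha_0r}$. By Step I and the partial fraction expansion of $T^n$,
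$$g^{*n}(r)\ge c(1+r)^{nk-1}e^{-\alpha_0r}\qquad(r\ge\delta).$$
Thus there is $h_1>0$, depending only on $T$ and $\beta$, such that for $h\le h_1$ these products are nonnegative, and at least $g^{*n}/2$ at lags $r\ge\delta$. Every longer product splits into such blocks.

**Step III.** *Convergence.* From now on, constants may depend on the graph and the solution. Let
$$Q=\frac1N\sum_{n=n_1}^{n_1+N-1}K^n.$$
Its kernel is nonnegative, and $Q\mathbf 1=\mathbf 1$. By strong connectivity, there are $R\ge1$ and a continuous function $b>0$ with $Q_{ij}(t,t-r)\ge b(r)$ for all $i,j$ and $r\ge R$. For some $a>0$, we also have $Q_{ij}(t,t-r)\le Ce^{-ar}$ and $|u-Qu|\le Ce^{-at}$.

Suppose that a locally bounded $\phi$ vanishes before $t_0$ and satisfies $|\phi-Q\phi|\le\epsilon e^{-a(t-t_0)}$ afterwards. Then
$$\|\phi\|_\infty\le C\epsilon.\tag{C.1}$$
Indeed, let $\psi(t)=2-e^{-a(t-t_0)}$ for $t\ge t_0$, and $\psi=0$ before. Since $\psi$ is nondecreasing,
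$$\psi-Q\psi\ge c(\psi(t)-\psi(t-1))\ge ce^{-a(t-t_0)}\qquad(t\ge t_0).$$
Comparison for positive Volterra equations gives (C.1). In particular, $u$ is bounded.

Let $u_\infty=\limsup_{t\to\infty}\max_iu_i(t)$. Choose $i$ and $t_l\to\infty$ with $u_i(t_l)\to u_\infty$. Then $(Q(u_\infty-u))_i(t_l)\to0$. The negative part of $u_\infty-u$ tends to zero, so also $(Q|u_\infty-u|)_i(t_l)\to0$. By the lower bound on $Q$, every $u_j(t_l-\cdot)$ converges to $u_\infty$ in $\mathcal L_1$ on bounded subintervals of $[R,\infty)$.

Take $t_0=t_l-R$ and $\phi=(u-u_\infty)\mathbf 1_{[t_0,\infty)}$. By the preceding convergence and the boundedness of $u$, the hypothesis of (C.1) holds with $\epsilon\to0$ as $l\to\infty$. Hence every $u_j$ tends to $u_\infty$. Since $T(0)=1$, so does every $y_j$. ∎
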